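\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\sloppy
\title{Convergence of $\epsilon$-Greedy Q-Learning with Non-Markov States is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Q-learning when the learner observes only a function of the state of a finite Markov decision process, as in state aggregation and finite-memory control. Under a fixed ergodic exploration policy, the iterations are known to converge. Under $\epsilon$-greedy exploration they converge on some models and oscillate on others, and a criterion separating the two cases has been missing. We show that no effective criterion exists. Deciding almost sure convergence is $\Pi^0_3$-complete, and hence strictly harder than the halting problem.

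The models in our reduction have two actions, and the probability of convergence on each of them is zero or one. The same models work for every discount factor, every exploration rate in $(0,1)$, and every learning rate exponent in $(1/2,1]$. We also show that when almost sure convergence is promised, neither the limit nor a bound on the convergence time can be computed from the model. The proof prescribes the stationary regime MDP of each greedy policy so that the iterates carry out an arbitrary computation and recover from the errors caused by exploration.
\end{abstract}

\section{Introduction}

Q-learning is rarely given the full state of the system it controls. It is given a summary, such as the bin of a quantizer or a window of recent observations, and this summary is not a controlled Markov process. If the actions come from a fixed exploration policy, convergence is unaffected. Under an ergodicity condition, the iterates behave as if the data came from an auxiliary Markov decision process (MDP) whose costs and transitions are the long-run conditional averages of the observed ones. Kara \cite{kara26} calls it the \emph{stationary regime MDP}.

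In practice, the actions are $\epsilon$-greedy for the current iterates. Each greedy policy has its own stationary regime MDP, so the target of the iterations moves whenever the greedy policy changes. The long-run behavior of such on-policy methods appears on Sutton's list of open problems \cite{sutton99}. Counterexamples and sufficient conditions are known, but the models on which convergence holds have not been characterized. We consider the following questions:
\begin{itemize}
\item Given the model, can one determine whether $\epsilon$-greedy Q-learning converges?
\item Is there a family of checkable certificates, such as Lyapunov functions, that covers all convergent models?
\item If convergence is known to hold, can one compute the limit, or bound the time needed to approach it?
\end{itemize}
We answer all three in the negative, and we determine the exact degree of unsolvability of the first.

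\subsection{Related Work}

For fixed exploration policies, convergence with non-Markov states goes back to \cite{singh94}. It was extended to general ergodic processes in \cite{ky24}, and \cite{kara26} treats linear function approximation through the stationary regime MDP. The recent convergence results in \cite{eberhard26,velicheti26} also keep the behavior policy fixed.

When the policy follows the iterates, oscillation was observed in \cite{gordon96}. Fixed points exist if the action selection rule is continuous \cite{dfvr00,pp02}, and \cite{melo08} gives sufficient conditions for convergence. For linear Q-learning with suitable adaptive exploration, \cite{meyn24} proves boundedness and the existence of a fixed point, and \cite{liu25} gives a rate of convergence to a bounded set. Neither decides convergence to a point. The closest work to ours is \cite{gt22}, which relates the limit sets of $\epsilon$-greedy methods to a differential inclusion with one piece for each greedy policy, and exhibits several kinds of limiting behavior. To our knowledge, no undecidability result was known for these iterations. The undecidability of planning under partial observation \cite{madani03} concerns a different question, namely the existence of a good history-dependent policy.

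Undecidability is classical for piecewise linear maps \cite{kcg94,blondel01} and piecewise constant vector fields \cite{amp95}. It is also known for the stability of constrained random walks \cite{gamarnik02} and for reachability under replicator dynamics \cite{andrade23}. These reductions use deterministic trajectories. We borrow the encoding of programs by piecewise linear maps from this literature, and the use of two alternating registers from \cite{branicky95}. Restarting an unreliable computation with increasing reliability is used in \cite{cummings16} for chemical reaction networks.

The difficulty in our setting is that the algorithm is fixed and only a finite environment can be designed. That environment can read the Q-values only through the actions, and exploration corrupts the actions at a constant rate forever. Moreover, the computation has to continue forever inside Q-values that converge.

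\subsection{Problem Formulation}

An \emph{environment} consists of finite sets $\mathbb X,\mathbb S,\mathbb U$, an initial state $x_0\in\mathbb X$, a transition kernel $\mathcal T(\cdot|x,u)$, a cost function $c(x,u)$, and a map $\phi:\mathbb X\to\mathbb S$. All probabilities and costs are rational. The hidden state evolves as $X_{t+1}\sim\mathcal T(\cdot|X_t,U_t)$, and the learner observes $S_t=\phi(X_t)$ and $C_t=c(X_t,U_t)$.

The learner has parameters $\beta\in[0,1)$, $\epsilon\in(0,1)$ and $\omega\in(1/2,1]$, and starts from $Q_0=0$. With probability $\epsilon$ it draws $U_t$ uniformly from $\mathbb U$. Otherwise it draws $U_t$ uniformly from the minimizers of $Q_t(S_t,\cdot)$. It then updates the visited entry by
\begin{align}\label{q_iter}
Q_{t+1}(S_t,U_t)=(1-\alpha_N)Q_t(S_t,U_t)+\alpha_N\Big[C_t+\beta\min_vQ_t(S_{t+1},v)\Big],
\end{align}
where $\alpha_N=(1+N)^{-\omega}$ and $N$ counts the visits to $(S_t,U_t)$ up to and including time $t$. We call the term in brackets the \emph{target}. The case $\omega=1$ gives the learning rates of \cite{ky24}.

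A set $\mathcal A\subset\mathbb N$ is in the class $\Pi^0_3$ if, for some decidable predicate $\Phi$,
\begin{align}\label{pi3}
e\in\mathcal A\iff\forall k\ \exists N\ \forall M\quad\Phi(e,k,N,M).
\end{align}
This class contains the halting problem and its complement. A set in $\Pi^0_3$ is \emph{complete} if every set in the class reduces to it by a computable map. Our contributions are the following:
\begin{itemize}
\item \textbf{Prescribed Stationary Regimes (Section \ref{real_sec}):} For any rational drift that is constant on the cones of a rational hyperplane arrangement, we construct an environment in which the Q-values record a random walk with exactly this drift.
\item \textbf{Computation under Noise (Section \ref{comp_sec}):} For any program, we construct a drift under which the walk almost surely executes longer and longer initial segments of the program. All coordinates other than the output vanish on the scale of the Q-values.
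\item \textbf{Undecidability (Section \ref{undec_sec}):} We show that almost sure convergence of (\ref{q_iter}) is $\Pi^0_3$-complete. We then rule out complete families of certificates and computable convergence rates, and we extend the reduction to finite-memory learners.
\end{itemize}

\begin{remark}
We write $K<\infty$ and $c>0$ for constants whose values may change from line to line. These, and the constants in $O(\cdot)$ and $\asymp$, may depend on the environment and the parameters of the learner. They do not depend on time or on the sample path. The index from which a statement holds ``for all large $n$'' may be random.
\end{remark}

\section{Q-Learning with Prescribed Stationary Regimes}\label{real_sec}

\subsection{Random Walks with Conic Drift}

We call $f:\mathbb R^d\to\mathbb Q^d$ \emph{conic} if there are rational linear forms $\ell_1,\dots,\ell_J$ such that $f(z)$ depends only on
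\[
\sigma(z):=(\sgn\ell_1(z),\dots,\sgn\ell_J(z))\in\{-1,0,1\}^J.
\]
Such a function is specified by the forms and a finite table. We scale the forms so that their coefficients lie in $[-1,1]$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. A process
\[
Z_0=0,\qquad Z_n=Z_{n-1}+h_n\xi_n,
\]
adapted to a filtration $\{\mathcal F_n\}$, is called an \emph{$f$-walk} if it satisfies the following conditions.

\begin{assumption}\label{walk}
\hfill
\begin{itemize}
\item[i.] The weights $h_n>0$ are deterministic and nondecreasing. With $T_n:=h_1+\dots+h_n$, we have $\delta_n:=h_n/T_n\asymp n^{-\omega}$ for some $\omega\in(1/2,1]$.
\item[ii.] For some constant $D>0$, we have $\xi_n\in\{\pm D\mathbf e_1,\dots,\pm D\mathbf e_d\}$. For $n\ge2$, we have $E[\xi_n|\mathcal F_{n-1}]=f(Z_{n-1})$.
\item[iii.] If the coordinate $f_i$ is identically zero, then $\xi_n$ takes each of the values $\pm D\mathbf e_i$ with conditional probability $1/(2d)$ given $\mathcal F_{n-1}$.
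\end{itemize}
\end{assumption}

\subsection{Construction of the Environment}

\begin{prop}\label{real_prop}
From a conic $f$, one can compute an environment with $\mathbb U=\{-1,+1\}$, $\mathbb S=\{*,0,1,\dots,J\}$ and costs in $[-1,1]$, whose hidden state is irreducible under every stationary policy with full support. For every $\beta,\epsilon,\omega$, the trajectory of (\ref{q_iter}) divides into rounds, and there are an $f$-walk $Z$ and a constant $\kappa>0$ for which the following hold almost surely.
\begin{itemize}
\item[i.] At the end of round $n$, $Q(j,+1)=(\kappa+o(1))\,\ell_j(Z_n)/T_n$ for $j=1,\dots,J$.
\item[ii.] If every $\ell_j(Z_n)/T_n$ converges to a nonnegative limit, then $Q_t$ converges, and its limit is determined by these $J$ limits.
\end{itemize}
If $\epsilon$ is rational, then $\kappa$ is a rational number computable from $f$ and $\epsilon$.
\end{prop}

\begin{proof}
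By interpolation on $\{-1,0,1\}^J$, we can write
\[
f_i(z)=\sum_{\mu\in\{0,1,2\}^J}\hat f_i(\mu)\prod_{j=1}^J\sigma_j(z)^{\mu_j}
\]
with rational coefficients, all taken to be zero if $f_i\equiv0$. Fix a positive integer $\bar f\ge\max_i\sum_\mu|\hat f_i(\mu)|$, and let $L:=2J+1$.

\medskip\noindent{\bf The environment.} To \emph{present} $j\in\{0,\dots,J\}$ means to spend one step in a hidden state with observation $j$. Every presentation is followed by a \emph{waiting state} with observation $*$. There, the action $-1$ costs $0$ and leaves the state unchanged, while $+1$ costs $1$ and leads to the next presentation. A round has two parts.
\begin{itemize}
\item \emph{Reading.} Draw $i$ uniformly from $\{1,\dots,d\}$, and then draw $\mu$ with probability $|\hat f_i(\mu)|/\bar f$. Present each $j\ge1$ exactly $\mu_j$ times, and present $0$ exactly $2J-\sum_j\mu_j$ times. Let $\chi$ be $\sgn\hat f_i(\mu)$ times the product of the $2J$ actions taken at these presentations. With the remaining probability, no $\mu$ is drawn, nothing is presented, and $\chi$ is a fair random sign.
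\item \emph{Writing.} For $j=0,\dots,J$ in turn, present $j$ until the action $+1$ has been taken at $j$ exactly $L$ times in the current round. The $L$-th of these actions costs $1$ if $j=0$, and $\chi\ell_j(\mathbf e_i)$ if $j\ge1$.
\end{itemize}
All other actions at presentations cost $0$. A round needs only finite memory, and this memory is erased when the round ends. The waiting state between rounds is $x_0$, and we keep only the states reachable from it. Playing $+1$ repeatedly leads from any state to $x_0$. This gives irreducibility. It also shows that every round ends almost surely, since $+1$ always has probability at least $\epsilon/2$.

\medskip\noindent{\bf The Q-values.} At all times and for all $j\in\{0,\dots,J\}$,
\begin{align}\label{invariant}
Q(*,-1)=0\le Q(*,+1),\qquad Q(j,-1)=0,\qquad|Q(j,+1)|\le1.
\end{align}
Indeed, as long as (\ref{invariant}) holds, the target at a presentation equals its cost, the target at $(*,-1)$ is $0$, and the target at $(*,+1)$ is at least $1-\beta$. Hence each update preserves (\ref{invariant}).

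Let $\Gamma_N:=\prod_{k\le N}(1-\alpha_k)^{-1}$ and $w_N:=\alpha_N\Gamma_N=\Gamma_N-\Gamma_{N-1}$. An entry that has received the targets $y_1,\dots,y_N$ equals $\Gamma_N^{-1}\sum_{k\le N}w_ky_k$. Each entry $(j,+1)$ is updated exactly $L$ times per round, and only the last of these targets can be nonzero. Define
\[
h_n:=w_{Ln},\qquad D:=\frac{d\bar f}{(1-\epsilon)^{2J}},\qquad\xi_n:=D\chi\mathbf e_i,
\]
where $\chi$ and $i$ belong to round $n$. At the end of round $n$ we then have
\begin{align}\label{q_formula}
Q(0,+1)=\frac{T_n}{\Gamma_{Ln}},\qquad Q(j,+1)=\frac{\ell_j(Z_n)}{D\Gamma_{Ln}}\quad(j\ge1).
\end{align}

\medskip\noindent{\bf Verification of Assumption \ref{walk}.} The ratio
\[
\frac{w_{N+1}}{w_N}=\frac{(N+1)^\omega}{(N+2)^\omega-1}
\]
is at least $1$ and tends to $1$. So $h_n$ is nondecreasing, $\Gamma_{Ln}=1+\sum_{N\le Ln}w_N\sim LT_n$, and $\delta_n\sim L\alpha_{Ln}\asymp n^{-\omega}$.

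Let $\mathcal F_n$ be the history up to the end of round $n$, and consider the reading part of a round $n\ge2$. The updates at its presentations have target zero, so they change no signs. By (\ref{invariant}) and (\ref{q_formula}), the action at a presentation of $j\ge1$ has conditional mean $-(1-\epsilon)\sigma_j(Z_{n-1})$ given everything before it. For $j=0$ the conditional mean is $-(1-\epsilon)$. The product of the $2J$ actions therefore has conditional mean $(1-\epsilon)^{2J}\prod_j\sigma_j(Z_{n-1})^{\mu_j}$. Averaging over $i$ and $\mu$ gives $E[\xi_n|\mathcal F_{n-1}]=f(Z_{n-1})$. Finally, $\chi$ is a fair sign whenever $f_i\equiv0$. Thus $Z$ is an $f$-walk.

Claim (i) follows from (\ref{q_formula}) with $\kappa=1/(DL)$. For (ii), note that $Q(0,+1)\to1/L$ along the ends of the rounds, and that the entries $(j,+1)$ change by $o(1)$ within a round. So all these entries converge to nonnegative limits. The targets of $(*,+1)$ then tend to $1$, and hence so does $Q_t(*,+1)$.
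\end{proof}

\begin{remark}
Suppose the greedy policy is frozen after the first round at a sign pattern $\sigma(z)$. The stationary regime MDP of \cite[Section 2.2]{kara26} then has cost $\kappa\ell_j(f(z))$ at $(j,+1)$, and this is also its optimal Q-value there. The construction thus reverses the reduction in \cite{kara26}: we first choose a stationary regime MDP for each greedy policy, and then build one non-Markov process that has all of them. In \cite{kara26}, a Poisson equation turns the deviation from the stationary regime into martingale noise. Here the environment restarts after each round, so the deviation over a round is already a martingale difference.
\end{remark}

\section{Computation with Conic Random Walks}\label{comp_sec}

\subsection{Programs as Piecewise Linear Maps}

A \emph{program} is a finite list of instructions acting on nonnegative integer counters and an output variable, all initially zero. An instruction may do one of the following: increment a counter, decrement it (with no effect at zero), branch on whether it is zero, copy the current step number into it, or set the output to $0$ or to $2^{-k}$, where $k$ is the value of the first counter. Programs run forever, and $b_i$ denotes the output after $i$ steps. The first three kinds of instructions already suffice to simulate Turing machines \cite{minsky67}.

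We call a map \emph{piecewise linear} if it is built from the coordinates by $\min$, $\max$ and rational linear combinations. Such a map is Lipschitz and positively homogeneous.

\begin{lemma}\label{encode}
From a program, one can compute a piecewise linear map $G:\mathbb R^p\to\mathbb R^p$, an integer Lipschitz constant $\Lambda\ge2$ for $G$ in the supremum norm, and $a_0\in\{0,1\}^p$, such that $a_i:=G^i(a_0)$ lies in $[0,1]^p$ and has first coordinate $b_i$ for every $i$.
\end{lemma}
\begin{proof}
Encode the configuration after $i$ steps by the following coordinates: the output $b_i$, a coordinate $\iota=1$, the number $2^{-i}$, a coordinate $x=2^{-k}$ for each counter with value $k$, and an indicator $z_q$ for each instruction $q$ of whether it is the current one. Then $\max\{2x-\iota,0\}$ is the indicator that the counter is zero.

If instruction $q$ is executed, each new coordinate is one of the following: zero, an old coordinate, half of an old coordinate, $\min\{2x,\iota\}$, $\max\{2x-\iota,0\}$, or $\iota-\max\{2x-\iota,0\}$. This defines a piecewise linear map $G_q$ that sends every encoded configuration into $[0,1]^p$. Take $G(a):=\sum_q\min\{z_q,G_q(a)\}$, with the minimum taken in each coordinate. A Lipschitz constant can be read off from this expression.
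\end{proof}

Throughout this section we set $\rho:=\Lambda^4\ge16$.

\subsection{Noise, Steering and Rotation}

Let $Z$ be an $f$-walk. The \emph{duration} of an index interval $[m,n]$ is $T_n-T_m$. For $a\in[0,1]$ we define the scale
\[
\psi_a(n):=T_n\delta_n^a=T_n^{1-a}h_n^a.
\]
It is nondecreasing in $n$, and $\psi_{a'}(n)\log^2n=o(\psi_a(n))$ whenever $a'>a$. Since $\log(T_n/T_m)\ge\sum_{k=m+1}^n\delta_k\ge c\log\frac{n+1}{m+1}$, we also have
\begin{align}\label{regular}
T_m\asymp T_n\quad\Longrightarrow\quad m\asymp n,\quad h_m\asymp h_n,\quad\psi_a(m)\asymp\psi_a(n).
\end{align}
With the martingale $M_n:=\sum_{k=2}^nh_k(\xi_k-f(Z_{k-1}))$, we can write
\[
Z_n-Z_m=\sum_{k=m+1}^nh_kf(Z_{k-1})+M_n-M_m,\qquad1\le m\le n.
\]

\begin{lemma}\label{noise}
Under Assumption \ref{walk}, the following hold.
\begin{itemize}
\item[i.] Let $\lambda_k\in[-1,1]^d$ be adapted. Almost surely, for all large $n$ and all $1\le m<n$,
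\[
\Big|\sum_{k=m+1}^n\langle\lambda_{k-1},M_k-M_{k-1}\rangle\Big|\le\sqrt{h_n(T_n-T_m)}\,\log n.
\]
In particular, the same bound holds for $\|M_n-M_m\|_\infty$.
\item[ii.] Let $W_n$ consist of $400$ coordinates of $Z_n$ whose drift is identically zero. Almost surely, $\psi_{0.51}(n)\le\|W_n\|_1\le\psi_{0.49}(n)$ for all large $n$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{noise_proof}.
\end{proof}

Lemma \ref{noise} is the only probabilistic input to this section. The remaining arguments apply to each sample path on which its conclusions hold.

We call an index interval \emph{$\nu$-quiet} if $h_k\le\nu$ and $\|M_k-M_l\|_\infty\le\nu$ for all $k,l$ in it. On such an interval, the walk moves by $O(\nu)$ during any stretch of duration $O(\nu)$. We say that a coordinate $x$ is \emph{steered to $y$ at speed $v$} if its drift is $v\sgn(y-x)$.

\begin{lemma}\label{steer}
Let $[m,n]$ be $\nu$-quiet. Suppose that, for $m\le k<n$, the coordinate $x_k$ is steered at speed $v>0$ to a value $y_k$ with $|y_k-y|\le\Delta$. Then
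\[
|x_n-y|\le\max\{|x_m-y|-v(T_n-T_m),\ \Delta\}+O(\nu).
\]
\end{lemma}
\begin{proof}
By symmetry, it suffices to treat the case $x_n>y+\Delta$. Let $l\ge m$ be the smallest index such that $x_k>y+\Delta$ on all of $[l,n]$. The drift is $-v$ on $[l,n)$, so $x_n\le x_l-v(T_n-T_l)+\nu$. If $l=m$, this is the claim. Otherwise $x_l\le y+\Delta+D\nu$, and the claim follows again.
\end{proof}

Let $\Omega(x,y):=(-y,x)$ be the quarter rotation of the plane. We partition the plane into the quadrants $\mathcal P_q:=\Omega^q\{x>0,\,y\ge0\}$, with $q$ taken modulo $4$ and the origin added to $\mathcal P_0$. For $Y\in\mathcal P_q$, we write $\Omega^{-q}Y=(Y^\downarrow,Y^\uparrow)$, so that $\|Y\|_1=Y^\downarrow+Y^\uparrow$. A pair of coordinates $Y$ is a \emph{rotor with gain} $g_k\in[1,\rho]$ if its drift is $\Omega^q(-1,g_k)$ when $Y_k\in\mathcal P_q$. Thus $Y^\downarrow$ falls at unit speed while $Y^\uparrow$ rises at speed $g_k$.

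\begin{lemma}\label{rotate}
Let $[m,m']$ be $\nu$-quiet, and let $Y$ be a rotor on $[m,m')$. Suppose that $Y_m\in\mathcal P_q$ and that $\|Y_m\|_1\ge K\nu$ for a sufficiently large $K$. Write $\Omega^{-q}Y_k=(x_k,y_k)$. Let $n$ be the first index in $[m,m']$ with $x_n\le0$, or $n=m'$ if there is none.
\begin{itemize}
\item[i.] If $m\le k<n$ and $T_k-T_m\ge\nu$, then $Y_k\in\mathcal P_q$.
\item[ii.] For $m\le k\le n$,
\[
x_k=x_m-(T_k-T_m)+O(\nu),\qquad y_k=y_m+\sum_{l=m+1}^kh_lg_{l-1}+O(\nu).
\]
\item[iii.] If $x_n\le0$, in which case we call $[m,n]$ a complete turn, then $T_n-T_m=x_m+O(\nu)$ and $Y_n\in\mathcal P_{q+1}$. Moreover, $Y_n^\downarrow=y_n$ and $Y_n^\uparrow\le Dh_n$.
\end{itemize}
\end{lemma}
\begin{proof}
We may take $q=0$. Before index $n$ the rotor lies in $\mathcal P_0\cup\mathcal P_3$, where its drift is $(-1,g_k)$ or $(g_k,1)$. In both cases the second component is at least $1$. Hence $y_k\ge T_k-T_m-\nu$, which gives (i). The steps taken from $\mathcal P_3$ thus have total duration at most $2\nu$, which gives (ii). For a complete turn we have $-Dh_n\le x_n\le0$. So (ii) gives the duration, and it also gives $y_n\ge x_m+y_m-O(\nu)>0$. This proves (iii).
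\end{proof}

\subsection{Construction of the Drift}\label{drift_sec}

We first describe the idea for unit weights $h_n=1$, ignoring small powers of $n$. A driftless block of the walk has size $n^{1/2}$. A rotor whose radius grows by this amount in each turn has radius $n^{3/4}$, and we use it as a clock. The noise accumulated during one turn is only $n^{3/8}$. In every other turn, we load the initial configuration of the program at scale $n^{1/2}$, which is well above the noise. In the following turn we run the program, magnifying the configuration by $\rho$ at each step. This leaves time for order $\log n$ accurate steps. Early errors are erased by later reloads, and all the scales involved are $o(n)$.

The walk has the following blocks: $W\in\mathbb R^{400}$, a slow rotor $R\in\mathbb R^2$, a fast rotor $Y\in\mathbb R^2$, two registers $A,B\in\mathbb R^p$, and an output $V\in\mathbb R$. We write $F:=\|W\|_1$ and $\theta:=((1,1),a_0,a_0)$. The drift $f$ is defined as follows.
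\begin{itemize}
\item The block $W$ has zero drift.
\item The block $R$ is a rotor, with gain $2$ if $R^\uparrow\le F$ and gain $1$ otherwise.
\item \emph{Reset mode, $R\in\mathcal P_0\cup\mathcal P_2$.} Each coordinate of $(Y,A,B)$ is steered at speed $20\rho$ to the corresponding coordinate of $F\theta$. The output $V$ has zero drift.
\item \emph{Run mode, $R\in\mathcal P_1\cup\mathcal P_3$.} The block $Y$ is a rotor with gain $\rho$. If $Y\in\mathcal P_0\cup\mathcal P_2$, we call $A$ the \emph{source} and $B$ the \emph{destination}. Otherwise these roles are exchanged. Let $a$ be the value of the source. The source has zero drift, and the destination is steered to $\rho G(a)$ at speed $5\rho$ in each coordinate. The drift of $V$ is $1$ if $Y^\downarrow$ is at most three times the first coordinate of $a$, and $0$ otherwise.
\end{itemize}
Every condition above compares piecewise linear functions. Its outcome is therefore determined by the signs of finitely many rational linear forms, which can be listed by expanding the minima and maxima. So $f$ is conic and can be computed from the program. None of these forms involves $V$. We append $V$ itself as the last form $\ell_J$.

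\subsection{Long-Run Behavior of the Walk}

We say that the program \emph{dwells at} a value $b$ if, for infinitely many $i$, its output equals $b$ at all steps in $[i,i^2]$.

\begin{prop}\label{key_prop}
Let $f$ be the drift of Section \ref{drift_sec}, and let $Z$ be any $f$-walk. Almost surely, every coordinate of $Z_n$ other than $V_n$ is $o(T_n)$, and the following hold.
\begin{itemize}
\item[i.] If $b_i\to0$, then $V_n/T_n\to0$.
\item[ii.] If $b_i=1$ for all large $i$, then $V_n/T_n\to1/2$.
\item[iii.] If the program dwells at $0$ and at some $b>0$, then $V_n/T_n$ does not converge.
\end{itemize}
\end{prop}

\begin{proof}
We begin with the slow rotor.

\begin{lemma}\label{clock}
Almost surely, from some index on, the path of $R$ divides into complete turns $[n_j,n_{j+1}]$ with $R_{n_j}\in\mathcal P_j$. Let $r_j:=\|R_{n_j}\|_1$ and $\nu_j:=\psi_{0.61}(n_j)$. For all large $j$:
\begin{itemize}
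\item[i.] The turn is $\nu_j$-quiet, and $R_k\in\mathcal P_j$ for all $k\in[n_j,n_{j+1})$ with $T_k-T_{n_j}\ge\nu_j$.
\item[ii.] Its duration and $r_{j+1}$ are both $(1+o(1))r_j$.
\item[iii.] $\psi_{0.27}(n_j)\le r_j\le\psi_{0.24}(n_j)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{clock_proof}.
\end{proof}

Apart from an initial stretch of duration at most $2\nu_j$, turn $j$ is therefore spent in reset mode if $j$ is even, and in run mode if $j$ is odd. We call the odd turns \emph{runs}. Within turn $j$, the value of $F$ changes by $O(\nu_j)$.

\medskip\noindent{\bf The resets eventually succeed.} Let $\dist_j$ be the distance between $(Y,A,B)$ and $F\theta$ at index $n_j$, in the supremum norm. In run mode these coordinates have drift at most $5\rho$ in absolute value, and in reset mode Lemma \ref{steer} applies. Hence, for large $j$,
\begin{align*}
\dist_{j+1}&\le\dist_j+6\rho r_j&&\text{if $j$ is odd},\\
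\dist_{j+1}&\le\max\{\dist_j-19\rho r_j,\,0\}+O(\nu_j)&&\text{if $j$ is even}.
\end{align*}
Combining the two bounds gives $\dist_{j+2}\le\max\{\dist_j-r_j,\,K\nu_{j+2}\}$ for large odd $j$. Since $r_j\to\infty$, the second term must eventually be the larger one. Since $\nu_j=o(r_j)$, it then remains so. Thus
\begin{align}\label{reset}
\dist_j=O(\nu_j)\qquad\text{for all large odd }j.
\end{align}
In particular, the blocks $W,R,Y,A,B$ are $O(r_j)$ throughout turn $j$, so they are $o(T_n)$.

\medskip\noindent{\bf The stages of a run.} Fix a large odd $j$, and write $F,\nu,r,\delta$ for $F_{n_j},\nu_j,r_j,\delta_{n_j}$. Lemmas \ref{noise} and \ref{clock} give
\begin{align}\label{scales}
\nu/F\le\delta^{0.1},\qquad\delta^{-0.22}\le r/F\le\delta^{-0.27}.
\end{align}
By (\ref{reset}), we have $(Y,A,B)=F\theta+O(\nu)$ at the end of the initial stretch. Repeated use of Lemma \ref{rotate} divides the rest of the run into turns of $Y$, which we call \emph{stages} $0,1,\dots,m$. All but the last are complete. Let $s_i$ be the value of $Y^\downarrow$ at the start of stage $i$. A complete stage has duration $s_i+O(\nu)$, and the last stage has duration at most $s_m+O(\nu)$. Furthermore,
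\[
s_0=F+O(\nu),\qquad s_1=(1+\rho)F+O(\nu),\qquad s_{i+1}=\rho s_i+O(\nu)\quad(i\ge1).
\]
It follows that $(1-o(1))\rho^iF\le s_i\le2\rho^iF$. Here and below, $o(1)$ refers to $j\to\infty$ and is uniform in $i$. Summing the durations, we get
\begin{align}\label{last_stage}
\rho^{m-1}F/2\le r\le3\rho^mF.
\end{align}
Together with (\ref{scales}) and $\rho=\Lambda^4$, this gives constants $c_1,c_2>0$ such that
\begin{align}\label{depth}
c_1\log n_j\le m\le c_2\log n_j,\qquad\Lambda^m\nu/F=O(\delta^{0.03}).
\end{align}

\medskip\noindent{\bf The computation is accurate.} After an initial stretch of duration $O(\nu)$, the roles of the two registers are fixed for the rest of a stage. We refer to these as the source and the destination of the stage. Let $\Delta_i$ be the distance between the source of stage $i$ and $\rho^iFa_i$ at the start of that stage. We show by induction that
\begin{align}\label{accuracy}
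\Delta_i\le K\nu\sum_{l=0}^i(\rho\Lambda)^l,
\end{align}
and that the destination starts the stage with supremum norm at most $2\rho^iF$. Note that (\ref{accuracy}) and (\ref{depth}) imply $\Delta_i=o(\rho^iF)$.

Both claims hold for $i=0$. Suppose they hold for some $i<m$. Throughout stage $i$, the source stays within $\Delta_i+O(\nu)$ of $\rho^iFa_i$. Since $G$ is homogeneous and $\Lambda$-Lipschitz, the destination is steered to points within $\rho\Lambda\Delta_i+O(\nu)$ of $\rho^{i+1}Fa_{i+1}$. It starts within $2\rho^{i+1}F$ of this vector, and it is steered at speed $5\rho$ for a duration of at least $\rho^iF/2$. Lemma \ref{steer} therefore gives
\[
\Delta_{i+1}\le\rho\Lambda\Delta_i+K\nu,
\]
with $K$ independent of $i$. The old source becomes the new destination, and its norm is at most $2\rho^iF$. This completes the induction.

\medskip\noindent{\bf The output of a run.} After the initial stretch of stage $i$, the value of $Y^\downarrow$ is $s_i$ minus the elapsed duration, up to $O(\nu)$. The threshold to which it is compared is $3\rho^iF(b_i+o(1))$. So $V$ has drift $1$ for a duration of at most $3\rho^iF(b_i+o(1))$ in this stage. In a complete stage, this duration is at least $\rho^iF(b_i-o(1))$. If $b_i=1$, then $V$ has drift $1$ during the whole stage apart from its initial stretch.

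The stages $i<m/2$ have total duration $O(\rho^{m/2}F)=o(r)$, and the initial stretches have total duration $O(m\nu)=o(r)$. Using (\ref{last_stage}), we obtain
\begin{align}\label{output}
\frac{b_{m-1}}{3\rho}-o(1)\le\frac{V_{n_{j+1}}-V_{n_j}}{r_j}\le K\max_{m/2\le i\le m}b_i+o(1).
\end{align}
Moreover, the middle term tends to $1$ if $b_i=1$ for all large $i$.

\medskip\noindent{\bf Final step.} During an even turn, $V$ changes by $O(\nu_j)=o(r_j)$. Consecutive turns have asymptotically equal durations, and each duration is $o(T_{n_j})$. Since $m\to\infty$ by (\ref{depth}), summing over the turns proves (i) and (ii).

For (iii), suppose that the output equals $b'$ on $[i,i^2]$ for a large $i$, and set $n:=\lceil\exp(2i/c_1)\rceil$. By (\ref{depth}), every run that starts in $[n,n^2]$ has $2i\le m\le i^2$. So all the outputs appearing in (\ref{output}) equal $b'$. Since the weights are nondecreasing, we also have $|V_n|\le DT_n\le DT_{n^2}/n$. Therefore
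\[
\frac{b'}{6\rho}-o(1)\le\frac{V_{n^2}}{T_{n^2}}\le Kb'+o(1).
\]
Taking $b'=0$ gives a subsequence of $V_n/T_n$ that tends to zero. Taking $b'=b$ gives one that stays away from zero.
\end{proof}

\section{Undecidability of Convergence}\label{undec_sec}

\subsection{The Complexity of Almost Sure Convergence}

\begin{theorem}\label{main_thm}
Let $\mathcal A$ be any set in $\Pi^0_3$. There is an algorithm that maps each integer $e$ to an environment $\mathcal M_e$ with the following properties. It has two actions and costs in $[-1,1]$, and its hidden state is irreducible under every stationary policy with full support. For all $\beta\in[0,1)$, $\epsilon\in(0,1)$ and $\omega\in(1/2,1]$, the iterations (\ref{q_iter}) on $\mathcal M_e$ satisfy
\[
\Pr(Q_t\text{ converges})=\begin{cases}1&\text{if }e\in\mathcal A,\\0&\text{if }e\notin\mathcal A.\end{cases}
\]
\end{theorem}

\begin{proof}
Write $\mathcal A$ as in (\ref{pi3}), and consider the following program. For each $k$, it keeps a candidate $N(k)$, initially zero, and searches for an $M$ at which $\Phi(e,k,N(k),M)$ fails. The searches for different $k$ are interleaved so that each receives infinitely many steps. Whenever the search for $k$ succeeds, the program increases $N(k)$ by one and does the following:
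\begin{itemize}
\item It reads the step number $i$ and idles for at least $i^2$ steps with output $0$.
\item It sets the output to $2^{-k}$, reads the new step number $i'$, and idles for at least $(i')^2$ steps.
\item It sets the output back to $0$ and resumes, restarting the search for $k$.
\end{itemize}
The search for $k$ succeeds finitely often if and only if some $N$ satisfies $\Phi(e,k,N,M)$ for all $M$. Hence, if $e\in\mathcal A$, each value $2^{-k}$ is output for only finitely many steps, and $b_i\to0$. If $e\notin\mathcal A$, the program dwells at $0$ and at some $2^{-k}$.

Let $f$ be the drift of Section \ref{drift_sec} for this program, and let $\mathcal M_e$ be the environment of Proposition \ref{real_prop}. Neither depends on $\beta$, $\epsilon$ or $\omega$. If $e\in\mathcal A$, then Proposition \ref{key_prop} gives $Z_n/T_n\to0$ almost surely, and $Q_t$ converges by Proposition \ref{real_prop}(ii). If $e\notin\mathcal A$, then $\ell_J(Z_n)/T_n=V_n/T_n$ almost surely fails to converge. By Proposition \ref{real_prop}(i), so does $Q_t(J,+1)$.
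\end{proof}

\begin{theorem}\label{complete_thm}
Fix rational $\beta\in[0,1)$, $\epsilon\in(0,1)$ and $\omega\in(1/2,1]$. The set of environments on which (\ref{q_iter}) converges almost surely is $\Pi^0_3$-complete.
\end{theorem}

\begin{proof}
Hardness is given by Theorem \ref{main_thm}. For membership, we claim that $Q_t$ converges almost surely if and only if
\[
\forall k\ge1\ \ \exists N\ \ \forall M\ge N\qquad\Pr\Big(\max_{N\le t\le M}\|Q_t-Q_N\|_\infty>\frac1k\Big)\le\frac1k.
\]
Almost sure convergence gives $\sup_{t\ge N}\|Q_t-Q_N\|_\infty\to0$ in probability, which implies the condition. Conversely, the condition implies that $\limsup_{s,t\to\infty}\|Q_t-Q_s\|_\infty$ exceeds $2/k$ with probability at most $1/k$, for every $k$. So this limit is zero almost surely.

There are finitely many trajectories up to time $M$. Along each of them the Q-values are real algebraic numbers, which can be compared exactly, and the probability of the trajectory is a computable rational number. The displayed inequality is therefore decidable.
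\end{proof}

\begin{remark}
The environments $\mathcal M_e$ pose no difficulty for a fixed exploration policy with full support. They are then finite irreducible chains, and Q-learning with $\omega=1$ converges on all of them by \cite[Theorem 2.1]{ky24}. The undecidability comes from the feedback between the iterates and the exploration policy.
\end{remark}

\subsection{Certificates and Convergence Rates}

\begin{corollary}\label{cert}
Fix $\beta,\epsilon,\omega$. Let $\mathcal C_1$ and $\mathcal C_0$ be the sets of environments on which (\ref{q_iter}) converges with probability one and zero, respectively. No recursively enumerable set contains one of these sets and is disjoint from the other.
\end{corollary}
\begin{proof}
By Theorem \ref{main_thm}, such a set would make every $\Pi^0_3$ set recursively enumerable, or it would make the complement of every $\Pi^0_3$ set recursively enumerable. In both cases, the complement of the halting problem would be recursively enumerable, which is false.
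\end{proof}

The environments that admit a finite certificate accepted by a given algorithm form a recursively enumerable set. So every sound, checkable condition for convergence misses some environment in $\mathcal C_1$, and every such condition for non-convergence misses some environment in $\mathcal C_0$.

\begin{corollary}\label{rate}
Fix rational $\beta,\epsilon,\omega$. Consider inputs consisting of a rational $\eta>0$ and an environment on which $Q_t$ converges almost surely to a deterministic limit $Q_\infty$. No algorithm performs either of the following tasks on all such inputs:
\begin{itemize}
\item[i.] Compute $Q_\infty$ to within $\eta$ in the supremum norm.
\item[ii.] Compute a time $t$ such that $\Pr(\|Q_t-Q_\infty\|_\infty\le\eta)\ge2/3$.
\end{itemize}
\end{corollary}
\begin{proof}
Take a program that simulates a given Turing machine with output $0$, and sets the output to $1$ forever if the machine halts. By Propositions \ref{real_prop} and \ref{key_prop}, $Q_t$ converges almost surely to a deterministic limit on the corresponding environment. The entry $Q_\infty(J,+1)$ equals $\kappa/2$ if the machine halts and $0$ otherwise. With $\eta=\kappa/5$, an algorithm for (i) decides halting. So does an algorithm for (ii), since we can compute $\Pr(Q_t(J,+1)>\kappa/4)$ and compare it with $1/2$.
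\end{proof}

\subsection{Partially Observed MDPs with Finite Memory}

A common remedy for partial observation is to use the window
\[
(S_{t-H},U_{t-H},\dots,S_{t-1},U_{t-1},S_t)
\]
in place of $S_t$, both in (\ref{q_iter}) and in the choice of actions \cite{ky24,kara26}. The first windows are padded with arbitrary fixed values.

\begin{corollary}[to Theorem \ref{main_thm}]
For every memory length $H\ge1$, Theorem \ref{main_thm} holds for the finite-memory learner, with environments that depend on $H$.
\end{corollary}
\begin{proof}
In Proposition \ref{real_prop}, replace each waiting state by $H$ copies with observation $*$. The action $-1$ costs $0$ and returns to the first copy. The action $+1$ costs $1$ and moves to the next copy, or from the last copy to the next presentation. At every presentation of $j$, the window is then $(*,+1,\dots,*,+1,j)$, and this window takes over the role of $j$.

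Every other visited window ends in $*$. The induction for (\ref{invariant}) shows that, at such a window, the entry for $-1$ stays zero and the entry for $+1$ stays nonnegative. So (\ref{q_formula}) and the verification of Assumption \ref{walk} are unchanged. Under the hypothesis of Proposition \ref{real_prop}(ii), the entry for $+1$ at each of these windows is either updated finitely often or has targets tending to $1$. It converges in both cases, and the proof of Theorem \ref{main_thm} applies.
\end{proof}

\begin{remark}
These are worst-case results. The construction uses the initialization $Q_0=0$, exact linear relations among the costs, and the sensitivity of $\epsilon$-greedy selection to arbitrarily small differences of Q-values. We make no claim about softmax exploration or randomly perturbed models.
\end{remark}

\appendix

\section{Proof of Lemma \ref{noise}}\label{noise_proof}

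\begin{proof}
(i) The summands are martingale differences bounded by $Kh_k$, and $\sum_{k=m+1}^nh_k^2\le h_n(T_n-T_m)$. By the Azuma--Hoeffding inequality, the bound fails for a given pair $m<n$ with probability at most $2\exp(-c\log^2n)$. This is summable over all such pairs, so the Borel--Cantelli lemma applies. Taking $\lambda_k=\mathbf e_i$ for each $i$ gives the last statement.

(ii) Part (i) with $m=1$ gives $\|W_n\|_1=O(\psi_{1/2}(n)\log n)$, which implies the upper bound. For the lower bound, we use the Littlewood--Offord inequality of Erd\H{o}s \cite{erdos45}. It states that a sum of $N$ real numbers of absolute value at least $b$, with independent fair signs, lies in any given open interval of length $2b$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

Let $I_n:=\{k\le n:T_k\ge T_n/2\}$. The weights in $I_n$ sum to at least $T_n/2$, so $|I_n|\ge1/(2\delta_n)$. By (\ref{regular}), each of these weights is at least $ch_n$.

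By Assumption \ref{walk}(iii), the projections of the $\xi_k$ onto the block $W$ are independent and identically distributed. By the Chernoff bound, outside an event of probability at most $400e^{-c/\delta_n}$, each coordinate of $W$ is moved at least $c/\delta_n$ times during $I_n$. Condition on which coordinate of $W$, if any, is moved at each step, and on the signs of the moves outside $I_n$. The coordinates of $W_n$ are then independent, and the remaining signs are independent and fair.

The interval $[-\psi_{0.51}(n),\psi_{0.51}(n)]$ can be covered by $O(\delta_n^{-0.49})$ open intervals of length $ch_n$. So each coordinate lies in it with conditional probability $O(\delta_n^{-0.49}\delta_n^{1/2})=O(\delta_n^{0.01})$. Therefore
\[
\Pr\big(\|W_n\|_1<\psi_{0.51}(n)\big)\le400e^{-c/\delta_n}+O(\delta_n^4)=O(n^{-2}),
\]
and the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Proof of Lemma \ref{clock}}\label{clock_proof}

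\begin{proof}
{\bf The rotor stays away from the origin.} We first show that
\begin{align}\label{escape}
\|R_n\|_1\ge\psi_{0.52}(n)\qquad\text{for all large }n.
\end{align}
Set $\lambda_k:=\Omega^q(1,1)$ when $R_k\in\mathcal P_q$, extended by zeros outside the block $R$. Then $\|R_k\|_1=\langle\lambda_k,Z_k\rangle$ and $\|R_{k+1}\|_1\ge\langle\lambda_k,Z_{k+1}\rangle$. With $g_k$ denoting the gain, this gives
\[
\|R_{k+1}\|_1-\|R_k\|_1\ge h_{k+1}(g_k-1)+\langle\lambda_k,M_{k+1}-M_k\rangle.
\]
Write $\psi:=\psi_{0.52}(n)$, and let $I_n$ be as in Appendix \ref{noise_proof}. By Lemma \ref{noise}(ii) and (\ref{regular}), we have $F_k\ge2\psi$ on $I_n$ for large $n$. We may assume that $\|R_n\|_1<2\psi$. Let $l$ be the smallest index in $I_n$ such that $\|R_k\|_1<2\psi$ on all of $[l,n]$. The gain is $2$ on this interval. With $s:=T_n-T_l$, Lemma \ref{noise}(i) gives
\[
\|R_n\|_1\ge\|R_l\|_1+s-\sqrt{h_ns}\,\log n.
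\]
If $l=\min I_n$, then $s\ge T_n/3$ and the right-hand side exceeds $2\psi$, a contradiction. So $\|R_l\|_1\ge2\psi-Dh_n$. Since $s-\sqrt{h_ns}\log n\ge-h_n\log^2n$ and $h_n\log^2n=o(\psi)$, we obtain (\ref{escape}).

\medskip\noindent{\bf A single turn.} Let $m$ be large, and let $r:=\|R_m\|_1\le DT_m$. Consider the shortest interval that starts at $m$ and has duration at least $2r$. By (\ref{regular}), (\ref{escape}) and Lemma \ref{noise}(i), it is $\tilde\nu$-quiet with
\[
\tilde\nu:=K\sqrt{h_mr}\,\log m=o(r).
\]
By Lemma \ref{rotate}(ii), the rotor completes a turn within this interval. Iterating, and discarding the first turn, we get indices $n_j$ with $R_{n_j}^\uparrow\le Dh_{n_j}$. We number them so that $R_{n_j}\in\mathcal P_j$.

Let $\tilde\nu_j$ be the value of $\tilde\nu$ for $m=n_j$. Let $\tau_j$ be the duration of turn $j$, and let $\tau_j'$ be the total duration of its steps with gain $2$. Lemma \ref{rotate} gives
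\begin{align}\label{turn}
\tau_j=r_j+O(\tilde\nu_j),\qquad r_{j+1}=r_j+\tau'_j+O(\tilde\nu_j)\le3r_j.
\end{align}
During the turn we have $F_k=F_{n_j}+O(\tilde\nu_j)$. After the initial stretch, $R_k^\uparrow$ lies between the elapsed duration and twice the elapsed duration, up to $O(\tilde\nu_j)$. By the definition of the gain,
\begin{align}\label{gain}
\min\{\tau_j,F_{n_j}/2\}-O(\tilde\nu_j)\le\tau'_j\le F_{n_j}+O(\tilde\nu_j).
\end{align}

\medskip\noindent{\bf Upper bound on the radius.} Both $F_{n_j}$ and $\tilde\nu_j$ are $O(\psi_{0.49}(n_j))$. So (\ref{turn}) and (\ref{gain}) give
\[
r_{j+1}^2-r_j^2\le K\psi_{0.49}(n_j)\tau_j.
\]
Summing from a fixed large $j_0$, and using that $\psi_{0.49}$ is nondecreasing, we get
\[
r_j^2\le r_{j_0}^2+KT_{n_j}\psi_{0.49}(n_j)=r_{j_0}^2+K\psi_{0.245}(n_j)^2.
\]
Hence $r_j\le\psi_{0.24}(n_j)$ for large $j$. It follows that $\tilde\nu_j\le K\psi_{0.62}(n_j)\log n_j\le\nu_j$. Together with Lemma \ref{rotate}(i), this proves part (i).

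\medskip\noindent{\bf Lower bound on the radius.} We now know that $\tilde\nu_j=o(\psi_{0.52}(n_j))$. By (\ref{escape})--(\ref{gain}) and Lemma \ref{noise}(ii), we get $r_{j+1}-r_j\ge\psi_{0.52}(n_j)/2$. Therefore
\[
r_{j+1}^2-r_j^2\ge\psi_{0.52}(n_j)\tau_j/2.
\]
Sum this over the turns $i<j$ with $T_{n_i}\ge T_{n_j}/2$. By the upper bound, $\tau_i=o(T_{n_i})$, so these turns have total duration at least $T_{n_j}/3$. Using (\ref{regular}), we obtain
\[
r_j^2\ge c\,T_{n_j}\psi_{0.52}(n_j)=c\,\psi_{0.26}(n_j)^2.
\]
Hence $r_j\ge\psi_{0.27}(n_j)$ for large $j$, which completes part (iii). Finally, $r_{j+1}-r_j=O(\psi_{0.49}(n_j))=o(r_j)$. Together with (\ref{turn}), this proves part (ii).
\end{proof}

\end{document}
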